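# A Tractable Description Logic with All Concepts as Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Duc and Brieulle extend $\mathcal{EL}$ with weakened negation, disjunction and universal restriction, and decide the resulting logic $\mathcal{EL}^\rightarrow$ by a polynomial saturation. Only a few concepts are objects of the saturated category, and a trivial axiom $C\sqsubseteq C$ can change the answer.

We introduce a logic $\mathcal{EL}^\Rightarrow$ in which every concept is an object, and prove that it is decidable in polynomial time with general concept inclusions, role inclusions and transitive roles. It is sound for the set-theoretical semantics and complete for $\mathcal{EL}^\circ_\bot$. For all concepts, it satisfies the ortholattice laws, monotonicity of restrictions, $\top\to\forall R.\top$ and binary disjointness. Replacing binary by ternary disjointness in this list makes every sound extension ExpTime-hard. The least logic satisfying the list itself is NP-hard, so tractability is gained by strengthening it.

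Adding auxiliary axioms built from the subconcepts of an ontology then gives a strict hierarchy of polynomial-time logics that converges to $\mathcal{SHI}$ consistency. Its first level contains $\mathcal{EL}^\rightarrow$, once an unsound arrow is removed from the rules of the latter.

## 1. Introduction

Large biomedical ontologies are often written in Description Logics (DLs) of the $\mathcal{EL}$ family, where reasoning takes polynomial time. Much clinical knowledge, however, is negative: an organ is missing, or a drug must not be given. Under the usual semantics, $\mathcal{EL}$ with concept inclusions becomes ExpTime-complete once negation, disjunction or universal restriction is allowed (Baader et al., 2005).

Le Duc and Brieulle (2025) keep these constructors and weaken their meaning. Concepts become objects of a preorder category, subsumptions become arrows, and each constructor is described by properties of arrows, some of which can be given up. The inference they want to retain is the case $d=2$ of *$d$-ary disjointness*:

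$$C_1\sqcap\dots\sqcap C_d\to\bot\quad\text{implies}\quad \exists R.C_1\sqcap\forall R.C_2\sqcap\dots\sqcap\forall R.C_d\to\bot. \tag{$\mathsf D_d$}$$

Their main theorem (Theorem 5 of their paper) decides consistency in the resulting logic $\mathcal{EL}^\rightarrow$ by a saturation of polynomial size. By $\mathcal{EL}^\rightarrow$ we always mean this saturation calculus, with one correction explained in Section 5.

The saturation is small because its rules apply only to the subconcepts of the ontology and a few auxiliary objects. Its answers therefore depend on which concepts happen to be mentioned.

**Example 1.** A patient $a$ needs an antibiotic ($A_1$), and may only take drugs that are oral ($A_2$), free of penicillin ($A_3$) and safe in pregnancy ($A_4$). No available drug has all four properties:

$$\{a\}\sqsubseteq\exists R.A_1\sqcap\forall R.A_2\sqcap\forall R.A_3\sqcap\forall R.A_4,\qquad ((A_1\sqcap A_2)\sqcap A_3)\sqcap A_4\sqsubseteq\bot .$$

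By Lemmas 4 and 5 below, $\mathcal{EL}^\rightarrow$ misses this inconsistency. Now add $E\sqsubseteq E$ for $E=\exists R.(A_1\sqcap A_2)$ and for $E=\exists R.((A_1\sqcap A_2)\sqcap A_3)$. The rules can then absorb the universal restrictions one at a time, and they derive $\{a\}\to\bot$. □

Our goal is a tractability theorem that needs no restriction on the objects. We prove the following.

1. **Tractability on all concepts** (Theorems 1 and 2). The logic $\mathcal{EL}^\Rightarrow$ satisfies the ortholattice laws and $\mathsf D_2$ for all concepts, and derivations may pass through arbitrary concepts. It is sound, and complete for $\mathcal{EL}^\circ_\bot$. Its arrows are decidable in time $O(n^4(t+1)^4)$ for inputs of size $n$ with $t$ transitive roles.
2. **Tractable logics strictly above $\mathcal{EL}^\rightarrow$** (Theorem 3). Auxiliary axioms give a strict hierarchy of sound logics whose level $k$ takes time $n^{O(k)}$. Level 1 contains $\mathcal{EL}^\rightarrow$, level 2 solves Example 1, and every inconsistent $\mathcal{SHI}$ ontology is refuted at some level.
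3. **The arity two is optimal** (Theorem 4). Suppose that the ortholattice laws, monotonicity of $\forall$, $\top\to\forall R.\top$ and $\mathsf D_3$ are imposed on all concepts. Then every sound reasoner that finds the resulting inconsistencies solves an ExpTime-hard problem.
4. **The obvious logic does not work** (Theorem 6). With $\mathsf D_2$ in place of $\mathsf D_3$, the least such logic is NP-hard.

The auxiliary axioms in item 2 do depend on the subconcepts of the ontology, and we do not claim that $\mathcal{EL}^\Rightarrow$ contains $\mathcal{EL}^\rightarrow$ without them. Such a dependence is unavoidable for a sound tractable extension of $\mathcal{EL}^\rightarrow$, unless P = NP (Theorem 5).

Sections 2 and 3 give the set-theoretical and categorical semantics. Section 4 proves tractability, Section 5 builds the hierarchy, and Section 6 contains the lower bounds. Related work and open questions follow in Sections 7 and 8.

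## 2. Set-theoretical Semantics of DLs

A *role* is a role name $R$ or its inverse $R^-$, with $R^{--}=R$. An *atom* is a concept name or an expression $\{a\}$ for an individual $a$. *Concepts* are built from $\top$, $\bot$, atoms and negated atoms using $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$. We write $\neg C$ for the negation normal form of the negation of $C$. Thus $\neg\neg C=C$, De Morgan's laws and $\neg\forall R.C=\exists R.\neg C$ are syntactic identities. For a finite set $\Gamma$ of concepts, $\widehat\Gamma$ is its conjunction in a fixed order, and $\widehat\varnothing=\top$.

An *ontology* $\mathcal O$ is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$, role inclusions $R\sqsubseteq S$ and transitivity axioms $S\circ S\sqsubseteq S$. We assume that it mentions an individual, adding $\{a\}\sqsubseteq\top$ if necessary. Interpretations, models and consistency are defined as usual, with $\{a\}^{\mathcal I}=\{a^{\mathcal I}\}$ and no unique name assumption.

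In an $\mathcal{SHI}$ ontology, individuals occur only in *concept assertions* $\{a\}\sqsubseteq C$, where $C$ contains no individual, and in *role assertions* $\{a\}\sqsubseteq\exists R.\{b\}$. An $\mathcal{SH}$ ontology moreover has no inverse roles. An $\mathcal{SH}$ ontology is in $\mathcal{ALC}$ if it consists of GCIs only, and in $\mathcal{EL}^\circ_\bot$ if it does not use $\neg$, $\sqcup$ or $\forall$.

Let $\sqsubseteq^*$ be the least preorder on roles such that $R\sqsubseteq^*S$ and $R^-\sqsubseteq^*S^-$ for each $R\sqsubseteq S\in\mathcal O$. A role is *transitive* if $\mathcal O$ has a transitivity axiom for it or its inverse. A set $\Sigma$ of concepts is *closed* if

- it contains $\top$ and is closed under subconcepts and $\neg$, and
- $\forall R.D\in\Sigma$ implies $\forall S.D\in\Sigma$ for every transitive $S\sqsubseteq^*R$.

Concepts of total size $n$ lie in a closed set with $O(n(t+1))$ members, where $t$ is the number of transitive roles.

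## 3. Categorical Semantics

All our categories are preorders, so we identify a category with its arrow relation.

**Definition 1 (orthocategory).** An *orthocategory* on a closed set $\Sigma$ is a relation $\to$ on $\Sigma$ with the following properties, in which all concepts range over $\Sigma$.

- $\mathsf P_c$: $X\to X$ and $X\to\top$. If $X\to Y$ and $Y\to Z$, then $X\to Z$.
- $\mathsf P_\sqcap$: $C\sqcap D\to C$ and $C\sqcap D\to D$. If $X\to C$ and $X\to D$, then $X\to C\sqcap D$.
- $\mathsf P_\neg$: If $C\to D$, then $\neg D\to\neg C$. If $X\to C$ and $X\to\neg C$, then $X\to\bot$.

By contraposition, $\bot$ is initial and $C\sqcup D$ is a coproduct of $C$ and $D$. Distributivity is not required. The new ingredient is the treatment of $\forall$.

**Universal restriction.** Let $\to$ be an orthocategory on the set of all concepts. For a concept $D$, let $\to^D$ be the least orthocategory that contains $\to$ and has an arrow from $\top$ to $D$. We call it the *context* of $D$. Only $\mathsf P_c$, $\mathsf P_\sqcap$ and $\mathsf P_\neg$ are used to generate a context.

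*Formal meaning.*

- $\mathsf P_\forall^\top$: $\top\to\forall R.\top$.
- $\mathsf P_\forall$: If $\top\to^DE$ and $P\sqsubseteq^*R$, then $\forall R.D\to\forall P.E$.
- $\mathsf P_\forall^\circ$: $\forall S.D\to\forall S.(D\sqcap\forall S.D)$ for transitive $S$.

*Informal meaning.* Among the $R$-successors of an instance of $\forall R.D$, everything is a $D$. When reasoning propositionally about these successors, we may therefore use $\top\sqsubseteq D$ as an axiom. Existential restrictions get their meaning by contraposition.

**Definition 2 (the logic $\mathcal{EL}^\Rightarrow$).** The category $\mathscr C\langle\mathcal O\rangle$ is the least orthocategory on all concepts that contains the GCIs of $\mathcal O$ as arrows and satisfies $\mathsf P^\top_\forall$, $\mathsf P_\forall$ and $\mathsf P_\forall^\circ$. The ontology $\mathcal O$ is *categorically inconsistent* if $\mathscr C\langle\mathcal O\rangle$ has an arrow $\{a\}\to\bot$ for an individual $a$ of $\mathcal O$.

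The least category exists. The total relation satisfies all the conditions, and they are preserved by intersections because $\to^D$ grows with $\to$. By minimality, adding an arrow of $\mathscr C\langle\mathcal O\rangle$ to $\mathcal O$ as a GCI changes nothing. In particular, trivial axioms have no effect.

**Lemma 1.** *The following hold in $\mathscr C\langle\mathcal O\rangle$ for all concepts.*

1. *If $C\to D$ and $P\sqsubseteq^*R$, then $\forall R.C\to\forall P.D$ and $\exists P.C\to\exists R.D$.*
2. *If $C\to\bot$, then $\exists R.C\to\bot$.*
3. *If $S$ is transitive, then $\exists S.\exists S.C\to\exists S.C$.*
4. *Property $\mathsf D_2$ holds.*

*Proof.* (1) From $C\to D$ we get $\top\to^CD$, so $\mathsf P_\forall$ gives the first arrow. For the second, apply the first to $\neg D\to\neg C$ and take the contrapositive.

(2) Combine (1) with $\exists R.\bot\to\bot$, the contrapositive of $\mathsf P^\top_\forall$.

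(3) By $\mathsf P^\circ_\forall$ and (1), $\forall S.\neg C\to\forall S.\forall S.\neg C$. Take the contrapositive.

(4) Let $C\sqcap D\to\bot$. Then $C\to^DC\sqcap D\to^D\bot$, so $\top\to^D\neg C$. Hence $\forall R.D\to\forall R.\neg C=\neg\exists R.C$, and $\mathsf P_\neg$ gives $\exists R.C\sqcap\forall R.D\to\bot$. □

**Example 2.** Let $D=(\mathsf{Penicillin}\sqcup\mathsf{Macrolide})\sqcap\neg\mathsf{Penicillin}$. We have $\mathsf{Penicillin}\to^D\bot$, and thus $\top\to^D\mathsf{Penicillin}\sqcup\mathsf{Macrolide}\to^D\mathsf{Macrolide}$. So $\forall\mathsf{medWith}.D\to\forall\mathsf{medWith}.\mathsf{Macrolide}$, although no distributive law is available. □

We now relate arrows to algebras. An *ortholattice* is a bounded lattice with an order-reversing involution $x\mapsto x'$ such that $x\wedge x'=0$. We allow $0=1$. Given an ortholattice $L$ and an operator $\Box_R:L\to L$ for every role, a map $v$ from atoms to $L$ extends to a *valuation*. It sends $\top,\bot,\sqcap,\sqcup$ to $1,0,\wedge,\vee$, and

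$$v(\neg A)=v(A)',\qquad v(\forall R.C)=\Box_R\,v(C),\qquad v(\exists R.C)=\big(\Box_R(v(C)')\big)'.$$

Then $v(\neg C)=v(C)'$ for all $C$, and the relation $v(C)\le v(D)$ is an orthocategory.

**Lemma 2.** *Let $L=\prod_{j\in J}L_j$ be a product of ortholattices, and put $T(x)=\{j\in J: x_j=1\}$ for $x\in L$. Assume that*

- *(i) $\Box_R1=1$;*
- *(ii) $T(x)\subseteq T(y)$ and $P\sqsubseteq^*R$ imply $\Box_Rx\le\Box_Py$;*
- *(iii) $\Box_Sx\le\Box_S(x\wedge\Box_Sx)$ for transitive $S$.*

*If a valuation $v$ satisfies $v(C)\le v(D)$ for all GCIs $C\sqsubseteq D$ of $\mathcal O$, then it does so for all arrows $C\to D$ of $\mathscr C\langle\mathcal O\rangle$.*

*Proof.* Write $C\preceq D$ for $v(C)\le v(D)$. This orthocategory satisfies $\mathsf P^\top_\forall$ by (i) and $\mathsf P^\circ_\forall$ by (iii).

For $\mathsf P_\forall$, suppose $\top\preceq^DE$, and let $j\in T(v(D))$. The relation $v(X)_j\le v(Y)_j$ is an orthocategory that contains $\preceq$ and the pair $(\top,D)$. It therefore contains $(\top,E)$, that is, $j\in T(v(E))$. So $T(v(D))\subseteq T(v(E))$, and (ii) applies. The claim follows by minimality of $\mathscr C\langle\mathcal O\rangle$. □

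**Theorem 1.** *Every arrow $C\to D$ of $\mathscr C\langle\mathcal O\rangle$ satisfies $\mathcal O\models C\sqsubseteq D$. An $\mathcal{EL}^\circ_\bot$ ontology is categorically inconsistent iff it is set-theoretically inconsistent.*

*Proof.* Given a model $\mathcal I$, apply Lemma 2 to the power set of $\Delta^{\mathcal I}$, seen as a product of two-element lattices. Here $T(Z)=Z$, and $\Box_RZ$ is the set of elements whose $R$-successors all lie in $Z$. This proves the first claim and one direction of the second.

Now let $\mathcal O$ be a categorically consistent $\mathcal{EL}^\circ_\bot$ ontology. Let $\Delta^{\mathcal I}$ consist of the concepts $X$ with $X\not\to\bot$. Put

$$a^{\mathcal I}=\{a\},\qquad X\in A^{\mathcal I}\iff X\to A,\qquad (X,Y)\in R^{\mathcal I}\iff X\to\exists R.Y.$$

By induction on $\mathcal{EL}^\circ_\bot$ concepts $C$ without individuals, $X\in C^{\mathcal I}$ iff $X\to C$. In the case $\exists R.C$, the forward direction is Lemma 1(1). For the backward direction, $C$ belongs to $\Delta^{\mathcal I}$ by Lemma 1(2) and is itself a witness. Hence $\mathcal I$ satisfies the GCIs, including the assertions. It satisfies the role axioms by Lemma 1(1) and (3). □

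## 4. Checking Categorical Consistency

The category $\mathscr C\langle\mathcal O\rangle$ has infinitely many objects, and each has its own context. We show that polynomially many objects and contexts suffice to answer any given query.

Fix a finite closed set $\Sigma$ containing the concepts of $\mathcal O$. For $F=\forall R.D\in\Sigma$, let $K_F=\{D,F\}$ if $R$ is transitive, and $K_F=\{D\}$ otherwise. Let $J$ consist of $\varnothing$ and all these sets $K_F$. The relations $\to_K$ on $\Sigma$, for $K\in J$, are the least ones closed under the rules of Table 1.

| Rule | Premise | Conclusion | Condition |
|---|---|---|---|
| $\mathsf R_{\mathrm{or}}$ | premises of $\mathsf P_c,\mathsf P_\sqcap,\mathsf P_\neg$ for $\to_K$ | their conclusions for $\to_K$ | |
| $\mathsf R_\sqsubseteq$ | | $C\to_\varnothing D$ | $C\sqsubseteq D\in\mathcal O$ |
| $\mathsf R_{\mathrm{hyp}}$ | | $\top\to_KE$ | $E\in K$ |
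| $\mathsf R_{\mathrm{in}}$ | $C\to_\varnothing D$ | $C\to_KD$ | |
| $\mathsf R^\top_\forall$ | $\top\to_\varnothing E$ | $\top\to_\varnothing\forall P.E$ | |
| $\mathsf R_\forall$ | $\top\to_{K_F}E$ | $F\to_\varnothing\forall P.E$ | $F=\forall R.D$, $P\sqsubseteq^*R$ |

*Table 1: Categorical rules for $\mathcal{EL}^\Rightarrow$. All concepts range over $\Sigma$.*

We need the classical completion of an ordered set with an orthocomplement (MacLaren, 1964; Goldblatt, 1974).

**Lemma 3.** *For every orthocategory $\to$ on $\Sigma$ there are a finite ortholattice $L$ and a map $e:\Sigma\to L$ that preserves $\top,\bot,\neg,\sqcap,\sqcup$ and satisfies $e(C)\le e(D)$ iff $C\to D$.*

*Proof.* Let $W=\{X\in\Sigma:X\not\to\bot\}$. By $\mathsf P_\neg$, the relation $X\to\neg Y$ is symmetric and irreflexive on $W$. For $Z\subseteq W$, put $Z'=\{Y\in W:Y\to\neg X\text{ for all }X\in Z\}$. The sets of the form $Z'$ form an ortholattice under inclusion, in which meet is intersection.

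Let $e(C)=\{X\in W:X\to C\}$. We claim that $e(C)'=e(\neg C)$. If $Y\to\neg C$ and $X\to C$, then $Y\to\neg C\to\neg X$, which gives $\supseteq$. Conversely, let $Y\in e(C)'$. If $C\in W$, then $Y\to\neg C$ by definition. Otherwise $C\to\bot$, and $Y\to\top\to\neg C$.

Thus $e(C)=e(\neg C)'$ belongs to the lattice, and $e$ preserves $\neg$. It clearly preserves $\top$ and $\sqcap$, hence also $\bot$ and $\sqcup$. Finally, $C\to D$ gives $e(C)\subseteq e(D)$. If $e(C)\subseteq e(D)$, then either $C\in e(C)$ or $C\to\bot$, and in both cases $C\to D$. □

**Theorem 2 (tractability on all concepts).** *For $C,D\in\Sigma$, the category $\mathscr C\langle\mathcal O\rangle$ has an arrow $C\to D$ iff $C\to_\varnothing D$. Consequently, given an ontology $\mathcal O$ with $t$ transitive roles and arbitrary concepts $C,D$, of total size $n$, one can decide $C\to D$ in time $O(n^4(t+1)^4)$. The same bound holds for categorical consistency.*

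*Proof.* "⟸". We show by induction on derivations that $C\to_KD$ implies $C\to^{\widehat K}D$. This suffices, since $\to^\top$ is $\to$. The first four rules are immediate, and $\mathsf R_\forall^\top$ follows from $\mathsf P^\top_\forall$ and Lemma 1(1). For $\mathsf R_\forall$, we have $F\to\forall R.\widehat{K_F}$, either trivially or by $\mathsf P^\circ_\forall$. The induction hypothesis and $\mathsf P_\forall$ give $\forall R.\widehat{K_F}\to\forall P.E$.

"⟹". For each $K\in J$, let $e_K:\Sigma\to L_K$ be given by Lemma 3 for $\to_K$. Put $L=\prod_{K\in J}L_K$ and $e=(e_K)_{K\in J}$. Using $\mathsf R_{\mathrm{in}}$, we have

$$e(C)\le e(D)\iff C\to_\varnothing D,\qquad T(e(C))=\{K\in J:\top\to_KC\}. \tag{1}$$

For a universal restriction $F\in\Sigma$, let $J_F=\bigcap_{C\in K_F}T(e(C))$. By $\mathsf R_{\mathrm{hyp}}$, $K_F\in J_F$. Say that $F=\forall R.D\in\Sigma$ *supports* the pair $(P,x)$ if $P\sqsubseteq^*R$ and $J_F\subseteq T(x)$. Define $\Box_P1=1$ and, for $x\neq1$,

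$$\Box_Px=\bigvee\{e(F):F\text{ supports }(P,x)\}.$$

**Claim 1.** *These operators satisfy conditions (i)–(iii) of Lemma 2.*

Condition (i) holds by definition. Condition (ii) is trivial if $y=1$. If $y\ne1$, then $x\neq1$, and whatever supports $(R,x)$ supports $(P,y)$.

Condition (iii) is trivial if $x=1$. Let $x\neq1$, and let $F=\forall R.D$ support $(S,x)$. We must show that $e(F)\le\Box_S(x\wedge\Box_Sx)$.

If $R$ is not transitive, let $G=\forall S.D$, which lies in $\Sigma$. Since $K_F\subseteq K_G$, we have $J_G\subseteq J_F$, so $G$ also supports $(S,x)$. Moreover $e(F)\le e(G)$ by $\mathsf R_\forall$. Replacing $F$ with $G$, we may therefore assume that $R$ is transitive.

Then $F\in K_F$ and $e(F)\le\Box_Sx$, so

$$J_F\subseteq T(e(F))\subseteq T(\Box_Sx).$$

Together with $J_F\subseteq T(x)$, this shows that $F$ supports $(S,x\wedge\Box_Sx)$, as required.

**Claim 2.** *If $\forall P.E\in\Sigma$, then $\Box_Pe(E)=e(\forall P.E)$.*

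If $e(E)=1$, both sides equal $1$ by (1) and $\mathsf R^\top_\forall$. Assume $e(E)\neq1$. Since $E\in K_{\forall P.E}$, the concept $\forall P.E$ supports $(P,e(E))$, which gives $\ge$. Conversely, let $F$ support $(P,e(E))$. Then $K_F\in J_F\subseteq T(e(E))$, that is, $\top\to_{K_F}E$. Rule $\mathsf R_\forall$ and (1) give $e(F)\le e(\forall P.E)$. This proves the claim.

Let $v$ be the valuation that agrees with $e$ on the atoms in $\Sigma$ and is $0$ on other atoms. By induction, $v=e$ on $\Sigma$. Claim 2 handles $\forall P.E$, and it handles $\exists P.E$ when applied to $\forall P.\neg E$. So $v$ satisfies the GCIs of $\mathcal O$. By Claim 1 and Lemma 2, an arrow $C\to D$ with $C,D\in\Sigma$ yields $e(C)\le e(D)$, that is, $C\to_\varnothing D$.

*Complexity.* Choose $\Sigma$ containing the concepts of $\mathcal O$ and of the query, with $m=O(n(t+1))$ members. The set $\Sigma$ and the relation $\sqsubseteq^*$ can be computed in time $O(n^3)$. As $|J|\le m+1$, Table 1 has $O(m^4)$ ground instances, each with at most two premises. Their closure is computed in time linear in their number (Dowling and Gallier, 1984). □

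## 5. Tractable Extensions of $\mathcal{EL}^\rightarrow$

By Theorem 2, any polynomial number of instances of the missing classical laws can be added as GCIs, and all their consequences in $\mathcal{EL}^\Rightarrow$ remain decidable in polynomial time. We now choose such instances systematically.

Let $\mathcal O$ be an $\mathcal{SHI}$ ontology of size $n$. Let $\Sigma_0$ be the least closed set containing the concepts without individuals that occur in $\mathcal O$. For each individual $a$ of $\mathcal O$, take a fresh role name $U_a$, and write $[a]C$ for $\forall U_a.C$ and $\langle a\rangle C$ for $\exists U_a.C$. Let $\Sigma_1$ consist of $\Sigma_0$ and all $[a]C$ and $\langle a\rangle C$ with $C\in\Sigma_0$. It has $O(n^3)$ members.

For $C,E\in\Sigma_1$, write $C\triangleright_PE$ if $C=\forall R.D$ with $P\sqsubseteq^*R$, and either $E=D$, or $E=\forall S.D$ for a transitive $S$ with $P\sqsubseteq^*S\sqsubseteq^*R$. Write $C\leadsto_PE$ if $C\triangleright_PE$ or $\neg E\triangleright_{P^-}\neg C$. In this case, in every model of $\mathcal O$, each $P$-successor of an instance of $C$ is an instance of $E$. Put

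$$\Gamma^P=\{E:C\leadsto_PE\text{ for some }C\in\Gamma\}.$$

**Definition 3 (level $k$).** For $k\ge1$, the ontology $\mathcal O_k$ extends $\mathcal O$ with the following GCIs, where $\Gamma$ ranges over the subsets of $\Sigma_1$ with at most $k$ members.

- $\mathsf A_\sqcup$: $\widehat\Gamma\sqsubseteq(\widehat\Gamma\sqcap C)\sqcup(\widehat\Gamma\sqcap\neg C)$, for $C\in\Sigma_1$.
- $\mathsf A_\exists$: $\widehat\Gamma\sqcap\exists P.C\sqsubseteq\exists P.(C\sqcap\widehat{\Gamma^P})$, for $\exists P.C\in\Sigma_1$.
- $\mathsf A_I$: $\top\sqsubseteq\langle a\rangle\{a\}$, $\ \langle a\rangle C\sqsubseteq[a]C$ and $\{a\}\sqcap[a]C\sqsubseteq C$, for individuals $a$ of $\mathcal O$ and $C\in\Sigma_0$.
- $\mathsf A_R$: $[a]C\sqsubseteq[b]E$, for role assertions $\{a\}\sqsubseteq\exists P.\{b\}$ of $\mathcal O$ and $C\leadsto_PE$.

We call $\mathcal O$ *$k$-inconsistent* if $\mathcal O_k$ is categorically inconsistent.

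Every model of $\mathcal O$ becomes a model of $\mathcal O_k$ on setting $U_a^{\mathcal I}=\Delta^{\mathcal I}\times\{a^{\mathcal I}\}$. Moreover, $\mathsf A_I$ and Lemma 1(1) give in $\mathscr C\langle\mathcal O_k\rangle$

$$\{a\}\to C\iff\top\to[a]C\qquad(C\in\Sigma_0). \tag{2}$$

**The calculus of $\mathcal{EL}^\rightarrow$.** We recall Table 3 of Le Duc and Brieulle (2025), for an $\mathcal{SH}$ ontology. It uses *role objects*: role names, $S\circ S$ for transitive $S$, pairs $\{(a,b)\}$, and symbols $\mathfrak R_E$ and $\mathfrak R_E^F$. A role assertion is written there as $\{(a,b)\}\sqsubseteq R$. Each role object $\rho$ has two projections $p_l(\rho)$ and $p_r(\rho)$, which are concept objects. The rules below apply to objects already present, and $E$ stands for $\exists P.C$.

- **(a)** Identities, composition, the arrows $\bot\to X\to\top$, the axioms of $\mathcal O$, the product and coproduct rules, and the arrows $Y\sqcap\neg Y\to\bot$ and $\top\to Y\sqcup\neg Y$.
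- **(b)** From $X\sqcap C\to\bot$ infer $X\to\neg C$. From $\top\to X\sqcup C$ infer $\neg X\to C$.
- **(c)** From $\rho\to\sigma$ infer $p_l(\rho)\to p_l(\sigma)$ and $p_r(\rho)\to p_r(\sigma)$. From $p_r(\rho)\to\bot$ infer $p_l(\rho)\to\bot$.
- **(d)** For an object $E$, add $\mathfrak R_E\to P$, $E\leftrightarrows p_l(\mathfrak R_E)$ and $p_r(\mathfrak R_E)\to C$. From $\rho\to P$ and $p_r(\rho)\to C$ infer $p_l(\rho)\to p_l(\mathfrak R_E)$.
- **(e)** For transitive $S$, from $X\to\exists S.C$ and $C\to\exists S.D$ infer $X\to\exists S.D$.
- **(f)** For $F\triangleright_PG$, from $X\to E$ and $X\to F$ infer $\mathfrak R^F_E\to\mathfrak R_E$, $X\to p_l(\mathfrak R^F_E)$ and $p_r(\mathfrak R^F_E)\to G$.
- **(g)** For $F\triangleright_PG$, from $\{(a,b)\}\to P$ and $\{a\}\to F$ infer $\{b\}\to G$.

The printed version of (f) also concludes $p_l(\mathfrak R^F_E)\to X$. We omit this arrow because it is unsound: taking $X=\bot$, it would refute the consistent ontology $\{a\}\sqsubseteq\exists R.A\sqcap\forall R.A$.

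**Lemma 4.** *Let $\mathcal O$ be an $\mathcal{SH}$ ontology, and let $C,D$ be members of $\Sigma_0$ or atoms $\{a\}$. If (a)–(g) derive $C\to D$, then $C\to D$ is an arrow of $\mathscr C\langle\mathcal O_1\rangle$.*

*Proof.* Define a map $h$ from concept objects to concepts. It fixes ordinary concepts, commutes with $\neg,\sqcap,\sqcup$, and acts on projections as follows.

| $\rho$ | $h(p_l(\rho))$ | $h(p_r(\rho))$ |
|---|---|---|
| $R$ or $R\circ R$ | $\exists R.\top$ | $\top$ |
| $\{(a,b)\}$ | $\{a\}$ | $\{b\}$ |
| $\mathfrak R_E$ | $E$ | $C$ |
| $\mathfrak R^F_E$ | $E\sqcap F$ | $C\sqcap\widehat{\{F\}^P}$ |

If initial and terminal role objects are included, send their projections to $\bot$ and $\top$ respectively. The rules for them are then trivial.

The remaining role arrows are generated by the role axioms, the role assertions, $\mathfrak R_E\to P$ and $\mathfrak R^F_E\to\mathfrak R_E$. Whenever $\rho\to R$ for a role name $R$, the category $\mathscr C\langle\mathcal O_1\rangle$ has the arrow

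$$h(p_l(\rho))\to\exists R.h(p_r(\rho)). \tag{3}$$

This follows from Lemma 1(1), together with a role assertion in the second row and $\mathsf A_\exists$ in the fourth.

We show by induction that $h$ maps derived arrows between concept objects to arrows of $\mathscr C\langle\mathcal O_1\rangle$. By inspection of the rules, every restriction that becomes an object lies in $\Sigma_0$. So does every conjunction or disjunction, except those of the forms $Y\sqcap\neg Y$ and $Y\sqcup\neg Y$.

- Rules (a) and (e) follow from Definition 1 and Lemma 1.
- Rule (b) yields only identities on the exceptional forms. If $X\sqcap C\in\Sigma_0$ and $X\sqcap C\to\bot$, then $\mathsf A_\sqcup$ gives $X\to(X\sqcap C)\sqcup(X\sqcap\neg C)\to\neg C$. The second half of (b) reduces to the first by contraposition.
- The first half of (c) is immediate for each generating role arrow. The second half follows from (3) and Lemma 1(2), since each $\rho$ in the table has an arrow to a role name.
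- Rule (d) follows from the table, (3) and Lemma 1(1).
- Rule (f) follows from the table, since $G\in\{F\}^P$.
- For (g), $\mathcal O$ asserts some role $P_0\sqsubseteq^*P$ between $a$ and $b$, and $F\leadsto_{P_0}G$. By (2) and $\mathsf A_R$ we get $\top\to[a]F\to[b]G$, and hence $\{b\}\to G$. □

**Lemma 5.** *For $d\geq2$, let $\mathcal D_d$ consist of the axioms*

$$\{a\}\sqsubseteq\exists R.A_1\sqcap\forall R.A_2\sqcap\dots\sqcap\forall R.A_d,\qquad A_1\sqcap\dots\sqcap A_d\sqsubseteq\bot .$$

*Then $\mathcal D_d$ is $k$-inconsistent iff $d\le k+2$.*

*Proof.* If $d\le k+2$, then $\mathsf A_\exists$ gives $\{a\}\to\exists R.(A_1\sqcap\dots\sqcap A_{d-1})$, and $\mathsf D_2$ gives $\{a\}\to\bot$.

Let $d\ge k+3$. We apply Lemma 2 to the power set of $\Delta=\{1,\dots,d\}$, with $v(A_i)=\Delta\setminus\{i\}$ and $v(\{a\})=\{1\}$. All operators take only the values $\Delta$ and $\varnothing$. Let $\Box_{U_a}Z=\Delta$ iff $1\in Z$. For every other role $P$, let $\Box_PZ=\Delta$ iff $|\Delta\setminus Z|\le1$. Conditions (i)–(iii) hold, and $v(\exists R.C)=\Delta$ iff $|v(C)|\ge2$.

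The valuation satisfies $\mathcal D_d$. It satisfies $\mathsf A_\sqcup$ because the lattice is Boolean. It satisfies $\mathsf A_I$, and $\mathsf A_\exists$ for $U_a$, because $\Box_{U_a}$ comes from the relation $\Delta\times\{1\}$. There is no instance of $\mathsf A_R$.

It remains to check $\mathsf A_\exists$ for $R$. The concepts $\exists R.\neg A_i$ and $\forall R.\neg A_1$ have value $\varnothing$, so any instance with one of them as a left conjunct holds. In every other instance, the filler on the right is the conjunction of $A_1$ and at most $k$ further names. Its value has at least $d-k-1\ge2$ elements, so the right side has value $\Delta$.

As $v(\{a\})\neq\varnothing$, Lemma 2 shows that $\{a\}\not\to\bot$. □

**Lemma 6.** *If $k\ge|\Sigma_1|$ and $\mathcal O$ is not $k$-inconsistent, then $\mathcal O$ has a model.*

*Proof.* We work in $\mathscr C\langle\mathcal O_k\rangle$, where $\top\not\to\bot$. Call $\Gamma$ *proper* if $\widehat\Gamma\not\to\bot$. For $i\in\{0,1\}$, a *$\Sigma_i$-type* is a proper subset of $\Sigma_i$ that contains $C$ or $\neg C$ for each $C\in\Sigma_i$. A $\Sigma_i$-type $\tau$ contains every $C\in\Sigma_i$ with $\widehat\tau\to C$. By $\mathsf A_\sqcup$, every proper subset of $\Sigma_i$ extends to a $\Sigma_i$-type.

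Fix a $\Sigma_1$-type $\omega$, and let $\tau_a=\{C\in\Sigma_0:[a]C\in\omega\}$. If $[a]C\notin\omega$, then $\langle a\rangle\neg C\in\omega$, so $\neg C\in\tau_a$ by $\mathsf A_I$. Also $\omega^{U_a}=\tau_a$ and $\top\to\langle a\rangle\top$, so $\mathsf A_\exists$ gives $\widehat\omega\to\langle a\rangle\widehat{\tau_a}$. By Lemma 1(2), $\tau_a$ is proper, and thus a $\Sigma_0$-type.

Let $\Delta^{\mathcal I}$ be the set of $\Sigma_0$-types. For the roles $P$ of $\mathcal O$ and their inverses, put

$$a^{\mathcal I}=\tau_a,\qquad\sigma\in A^{\mathcal I}\iff A\in\sigma,\qquad(\sigma,\tau)\in P^{\mathcal I}\iff\sigma^P\subseteq\tau .$$

Inverses are respected because $C\leadsto_PE$ iff $\neg E\leadsto_{P^-}\neg C$. Role inclusions hold because $\leadsto_R$ is contained in $\leadsto_P$ when $P\sqsubseteq^*R$.

Let $P$ be transitive. Every pair $\forall R.D\triangleright_PE$ factors as $\forall R.D\triangleright_PM\triangleright_PE$, with $M=\forall P.D$ if $E=D$, and $M=E$ otherwise. The same holds for $P^-$. So every pair in $\leadsto_P$ factors into two such pairs, and $P^{\mathcal I}$ is transitive.

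By induction on $C\in\Sigma_0$, $C\in\sigma$ implies $\sigma\in C^{\mathcal I}$. The Boolean cases follow from the definition of a type, and the universal case from the definition of $P^{\mathcal I}$. If $\exists P.C\in\sigma$, then $\{C\}\cup\sigma^P$ is proper by $\mathsf A_\exists$ and Lemma 1(2). Any type extending this set is a suitable successor. Applying the implication to $\neg C$ gives its converse.

Hence $\mathcal I$ satisfies the GCIs without individuals. Concept assertions hold by (2), and role assertions by $\mathsf A_R$. □

**Theorem 3.** *Let $\mathcal O$ be an $\mathcal{SHI}$ ontology of size $n$, and let $k\ge1$.*

1. *Whether $\mathcal O$ is $k$-inconsistent is decidable in time $n^{O(k)}$.*
2. *If $\mathcal O$ is $k$-inconsistent, then it is $(k+1)$-inconsistent and set-theoretically inconsistent.*
3. *If $\mathcal O$ is in $\mathcal{SH}$ and rules (a)–(g) of $\mathcal{EL}^\rightarrow$ refute it, then it is $1$-inconsistent.*
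4. *Some $\mathcal{ALC}$ ontology is $(k+1)$-inconsistent but not $k$-inconsistent.*
5. *For $k\ge|\Sigma_1|$, $\mathcal O$ is $k$-inconsistent iff it is set-theoretically inconsistent.*

*Proof.* The ontology $\mathcal O_k$ can be built in time $n^{O(k)}$, so item 1 follows from Theorem 2. Item 2 follows from $\mathcal O_k\subseteq\mathcal O_{k+1}$ and Theorem 1, since models of $\mathcal O$ expand to models of $\mathcal O_k$. Item 3 follows from Lemma 4, and item 4 from Lemma 5 with $d=k+3$. Item 5 follows from item 2 and Lemma 6. □

## 6. Limits of Tractability

We now ask which other properties could be imposed on all concepts. Ontologies in this section are in $\mathcal{ALC}$.

For a property $\mathsf Q$, consider the least orthocategory on all concepts that contains the GCIs of $\mathcal O$ and satisfies $\mathsf Q$, $\mathsf P^\top_\forall$ and *monotonicity*: $C\to D$ implies $\forall R.C\to\forall R.D$. We call $\mathcal O$ *$\mathsf Q$-inconsistent* if this category has an arrow $\{a\}\to\bot$. A set $\mathcal N$ of ontologies is *sound* if all its members are set-theoretically inconsistent. One may think of $\mathcal N$ as the set of ontologies that a reasoner refutes.

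**Theorem 4.** *Every sound set $\mathcal N$ that contains all $\mathsf D_3$-inconsistent ontologies is ExpTime-hard.*

*Proof.* Concepts of $\mathcal{FL}_0$ are built from $\top$ and concept names using $\sqcap$ and $\forall R$ for role names $R$. Deciding $\mathcal T\models A\sqsubseteq B$, for a finite set $\mathcal T$ of $\mathcal{FL}_0$ GCIs and concept names $A,B$, is ExpTime-complete (Baader et al., 2005). Take a fresh role name $U$, and let

$$\mathcal O=\mathcal T\cup\big\{\top\sqsubseteq\forall U.A,\ \ \{a\}\sqsubseteq\exists U.\neg B\big\}.$$

Suppose that a model of $\mathcal T$ has an element $x\in A^{\mathcal I}\setminus B^{\mathcal I}$. Setting $U^{\mathcal I}=\Delta^{\mathcal I}\times\{x\}$ gives a model of $\mathcal O$, so $\mathcal O\notin\mathcal N$.

Suppose instead that $\mathcal T\models A\sqsubseteq B$. For a word $w$ of role names, let $G_w=\{C:\top\to\forall Uw.C\}$, where a word abbreviates nested restrictions. By $\mathsf P^\top_\forall$ and monotonicity, $G_w$ contains $\top$ and is closed upwards under $\to$.

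The set $G_w$ is also closed under conjunction. Let $C,D\in G_w$ and $E=C\sqcap D$. Starting from $\neg E\sqcap C\sqcap D\to\bot$ and applying $\mathsf D_3$ once per letter, we get

$$\exists Uw.\neg E\sqcap\forall Uw.C\sqcap\forall Uw.D\to\bot .$$

The last two conjuncts are isomorphic to $\top$. Hence $\exists Uw.\neg E\to\bot$, and $E\in G_w$ by contraposition.

Define an interpretation on the words. The only $R$-successor of $w$ is $wR$, and $w$ satisfies the concept names in $G_w$. We have $\forall R.C\in G_w$ iff $C\in G_{wR}$. By induction, $w$ therefore satisfies an $\mathcal{FL}_0$ concept iff that concept lies in $G_w$.

So the interpretation is a model of $\mathcal T$ in which the empty word satisfies $A$, and hence $B$. This means that $\top\to\forall U.B$, which gives $\{a\}\to\bot$. Thus $\mathcal O\in\mathcal N$. □

Since P ≠ ExpTime, no such set is decidable in polynomial time. The theorem also applies to the law $\exists R.C\sqcap\forall R.D\to\exists R.(C\sqcap D)$, which yields $\mathsf D_3$ when used twice. This explains why $\mathsf A_\exists$ is limited to selected instances.

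The next theorem does the same for rule (b). Let $\mathsf P^\bot_\neg$ be the property that $X\sqcap C\to\bot$ implies $X\to\neg C$. The algebraic reason for the result is Huntington's (1904) observation that this law makes a complemented lattice Boolean.

**Theorem 5.** *A sound set $\mathcal N$ is coNP-hard in each of the following cases.*

1. *It contains all $\mathsf P_\neg^\bot$-inconsistent ontologies.*
2. *It contains all ontologies refuted by $\mathcal{EL}^\rightarrow$, and is closed under deleting axioms of the form $G\sqsubseteq G$.*

*Proof.* Let $F$ be a propositional concept over the names $A_1,\dots,A_q$, and let $\mathcal O$ consist of $\{a\}\sqsubseteq F$. If $F$ is satisfiable, then $\mathcal O\notin\mathcal N$.

Let $F$ be unsatisfiable. For each choice of literals $L_i\in\{A_i,\neg A_i\}$, put $G_0=F$ and $G_i=G_{i-1}\sqcap L_i$. By induction, $G_q\to H$ for every subconcept $H$ of $\neg F$ that these literals make true. In particular, $G_q\to F\sqcap\neg F\to\bot$.

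If both $G_{i-1}\sqcap A_i$ and $G_{i-1}\sqcap\neg A_i$ have arrows to $\bot$, then $\mathsf P^\bot_\neg$ gives $G_{i-1}\to A_i\sqcap\neg A_i\to\bot$. Downward induction on $i$ yields $F\to\bot$. So $\mathcal O\in\mathcal N$ in case 1.

Once all the axioms $G_i\sqsubseteq G_i$ are added, rules (a) and (b) carry out the same derivation. Deleting these axioms shows that $\mathcal O\in\mathcal N$ in case 2. □

Finally, one might try to impose just $\mathsf D_2$ and do without contexts. By Lemma 1 this gives a logic contained in $\mathcal{EL}^\Rightarrow$. Unless P = NP, it is harder to decide.

**Theorem 6.** *$\mathsf D_2$-inconsistency is NP-hard.*

*Proof.* Let $\varphi$ be a CNF formula with variables $p_1,\dots,p_q$, where $q\geq1$, and at least two clauses. Take concept names $V$, $N_\ell$ for each literal $\ell$, and $B_c$ for each clause $c$. Let $Y_\ell$ be the set of all $N_m$ such that $m$ is not the complement of $\ell$. Put

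$$X=\forall R.V\sqcap\bigsqcup_{i=1}^q\big(\exists R.\widehat{Y_{p_i}}\sqcap\exists R.\widehat{Y_{\neg p_i}}\big).$$

The ontology $\mathcal O$ consists of $\{a\}\sqsubseteq X$, the GCIs $N_\ell\sqcap V\sqsubseteq B_c$ for $\ell\in c$, and the GCI $\widehat{\mathcal B}\sqsubseteq\bot$, where $\mathcal B$ is the set of all $B_c$. We show that $\mathcal O$ is $\mathsf D_2$-inconsistent iff $\varphi$ is satisfiable.

"⟸". Let $\ell_1,\dots,\ell_q$ be a satisfying assignment, and put $C=N_{\ell_1}\sqcap\dots\sqcap N_{\ell_q}$. Then $C\sqcap V\to\bot$, and $\widehat{Y_{\ell_i}}\to C$ for every $i$. Hence $X\to\exists R.C\sqcap\forall R.V\to\bot$.

"⟹". Let $\varphi$ be unsatisfiable. We construct a valuation that satisfies $\mathcal O$ and the required properties, and gives $\{a\}$ a nonzero value.

For a finite join-semilattice $M$, let $H(M)$ consist of $M$, an order-dual copy $M'$ incomparable with $M$, and new bounds $0$ and $1$. This is an ortholattice. Two elements of $M$ have meet $0$ iff they have no common lower bound in $M$. An element of $M$ and an element of $M'$ always have meet $0$, and two elements of $M'$ never do.

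We use two semilattices, both ordered by reverse inclusion, with intersection as join.

- $M_2$ consists of the sets of names of $\mathcal O$ that do not include $\mathcal B$ and that contain $B_c$ whenever they contain $V$ and some $N_\ell$ with $\ell\in c$. All singletons and all $Y_\ell$ belong to $M_2$.
- $M_1$ consists of the pairs $(\alpha,\beta)$ of upward closed subsets of $M_2$ such that $x\wedge y\neq0$ in $H(M_2)$ for all $x\in\alpha$ and $y\in\beta$. Its order and joins are componentwise.

For $x\in M_2$, let ${\uparrow}x=\{y\in M_2:x\le y\}$, $f(x)=({\uparrow}x,\varnothing)$ and $g(x)=(\varnothing,{\uparrow}x)$. Extend $f$ and $g$ to maps $H(M_2)\to H(M_1)$ that fix $0$ and $1$, by $f(x')=g(x)'$ and $g(x')=f(x)'$. Both maps are monotone, and $f(z)=g(z')'$ for all $z$. Furthermore,

$$z\wedge w=0\quad\text{implies}\quad f(z)\wedge g(w)=0. \tag{4}$$

This is clear if $z=0$ or $w=0$. If $z,w\in M_2$, it follows from the definition of $M_1$. In the only remaining case, one of $z,w$ lies in $M_2$ and the other in $M_2'$, so one image lies in $M_1$ and the other in $M_1'$.

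On $L=H(M_1)\times H(M_2)$, give every role the operator $\Box(z_1,z_2)=(g(z_2),1)$. It is monotone and fixes $1$. Its dual sends $(z_1,z_2)$ to $(f(z_2),0)$, so $\mathsf D_2$ holds under every valuation by (4). Put $v(A)=(0,\{A\})$ for each concept name $A$ of $\mathcal O$, and $v(\{a\})=v(X)$. By the definition of $M_2$, $v$ satisfies $\mathcal O$.

The first coordinate of $v(X)$ is $(\varnothing,{\uparrow}\{V\})\wedge(\alpha,\varnothing)$, where

$$\alpha=\bigcap_{i=1}^q({\uparrow}Y_{p_i}\cup{\uparrow}Y_{\neg p_i}).$$

Let $x\in\alpha$ and $y\in{\uparrow}\{V\}$. For each $i$, choose $\ell_i\in\{p_i,\neg p_i\}$ with $x\subseteq Y_{\ell_i}$. Then $x\cup y\subseteq\{N_{\ell_1},\dots,N_{\ell_q},V\}$. Add to the latter set all $B_c$ such that $c$ contains some $\ell_i$. Since $\varphi$ is unsatisfiable, the result belongs to $M_2$, and it is a common lower bound of $x$ and $y$.

Hence $(\alpha,{\uparrow}\{V\})\in M_1$ and $v(\{a\})\neq0$. By minimality, the category has no arrow $\{a\}\to\bot$. □

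## 7. Related Work

The categorical approach to DLs followed here is due to Le Duc (2021), Brieulle et al. (2022) and Le Duc and Brieulle (2025). From the last paper we take the idea of weakening constructors property by property, and the choice of binary disjointness as the inference to preserve.

The propositional part of $\mathcal{EL}^\Rightarrow$ is orthologic (Goldblatt, 1974). Guilloud and Kunčak (2024) decide orthologic entailment from axioms in cubic time, and later extend polynomial-time entailment to monotone and antimonotone function symbols (Guilloud and Kunčak, 2025). These are the closest results to Theorem 2 that we know. Monotonicity handles $\exists R.C\sqcap\forall R.D$ when $C\to\neg D$. In an ortholattice, the premise $C\sqcap D\to\bot$ of $\mathsf D_2$ is weaker than this, and Theorem 6 shows that the difference affects complexity.

Proving tractability by extending a finite partial model is the method of local theory extensions (Sofronie-Stokkermans, 2005). What we add to it is the property $\mathsf P_\forall$ and the product over contexts. Van der Berg et al. (2023) study another non-distributive DL, based on formal concept analysis, which has no negation constructor on concepts.

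Sequences of tractable approximations go back to Schaerf and Cadoli (1995). Ren et al. (2010) give a sound polynomial-time approximation of expressive TBoxes, and Simančík et al. (2014) bound the cost of DL reasoning by width parameters. Section 5 belongs to this line of work and uses standard tools: models built from types, the propagation of universal restrictions along transitive roles (Horrocks and Sattler, 1999), and operators $[a]$ that imitate the satisfaction operators of hybrid logic.

## 8. Conclusion and Future Work

Weakened negation, disjunction and universal restriction can be added to $\mathcal{EL}^\circ_\bot$, with the ortholattice laws and binary disjointness holding for all concepts, while reasoning remains polynomial. Over the same basic laws, ternary disjointness makes every sound extension ExpTime-hard. Stronger inferences can be recovered through explicit auxiliary axioms, which give a strict tractable hierarchy between the corrected calculus of $\mathcal{EL}^\rightarrow$ and $\mathcal{SHI}$.

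Two questions remain open. The first is whether the propagation of universal restrictions along role assertions, which we obtain only for concepts in $\Sigma_0$, can be imposed on all concepts without losing tractability. The second is the exact complexity of $\mathsf D_2$-inconsistency. We have not implemented the rules, and their cost on large biomedical ontologies remains to be measured.
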